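# Tight approximation thresholds for $\ell_\infty$-norm rank-one approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well the best rank-one approximation of a matrix in the entrywise $\ell_\infty$-norm can be approximated in polynomial time. The threshold is $31/27$. For every $\varepsilon>0$, a deterministic algorithm based on 2-SAT attains ratio $31/27+\varepsilon$, and every ratio below $31/27$ is NP-hard. The best published ratio known to us was $2$.

The lower bound persists when the optimal value is given and the truncated SVD is very close to every optimal solution. Thus the side information assumed by Kyrillidis (2018) for a $(1+\varepsilon)$-approximation does not improve the threshold. We also consider the weighted problem posed in that paper. For rank one and the $\ell_\infty$-norm its threshold is exactly $3$, already for binary weights.

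## 1 Introduction

The subject of this paper is the problem

$$
\mathrm{OPT}:=\min_{u\in\mathbb R^m,\ v\in\mathbb R^n}|M-uv^\top|_\infty , \tag{1}
$$

where $M\in\mathbb Q^{m\times n}$ is arbitrary and $|\cdot|_\infty$ is the largest modulus of an entry. It is the case $r=1$, $p=\infty$ of entrywise $\ell_p$-norm rank-$r$ approximation. This norm is used to recover a low-rank matrix from rounded entries [12] and to analyze skeleton approximations [13].

Gillis and Shitov [12] proved that (1) is NP-hard. Their reduction separates the values $3/2$ and $3/2-0.001n^{-6}$, so it leaves room for an approximation scheme.

For fixed rank, such schemes exist when $0<p<2$ [6] and when $p$ is an even integer [1]. For $p=\infty$, Chierichetti et al. [9] obtain ratio $r+1$ by selecting columns. The sharper analysis in [10] gives the same value at $p=\infty$, and [6] gives $3+\varepsilon$ for $p>2$. To our knowledge, $2$ is the best published ratio for (1).

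Kyrillidis [16] took a different route. He smooths the norm and runs gradient descent on the factors. His Corollary 5.2 states a $(1+\varepsilon)$-approximation, given a good initial point and three numbers: $\mathrm{OPT}$, the Frobenius norm of an optimum, and a singular value of the smoothed optimum. His paper closes by asking about the weighted objective $|W\odot(M-UV^\top)|_p$. We ask what ratio is possible in these settings when $r=1$ and $p=\infty$.

**Approach and main contributions.** Each entry of $M$ confines the point $(u_i,v_j)$ to a region between two hyperbolas. We replace that region by its rectilinear convex hull, which turns the problem into 2-SAT (Section 3). One scalar function, applied to every coordinate, then repairs half of the worst-case loss (Section 4). The worst case consists of the three points $(9,4)$, $(4,9)$, $(-6,-6)$, and the same points give the matching lower bound.

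- Problem (1) has a deterministic $(31/27+\varepsilon)$-approximation in time polynomial in the input size and $1/\varepsilon$. It uses no side information (Theorem 5.1).
- Every ratio below $31/27$ is NP-hard, for matrices whose entries take five fixed values (Theorem 6.4). This remains true for bounded integer matrices under the side information of [16] (Corollary 6.5).
- The weighted problem has approximation threshold $3$ (Theorem 7.1).

Section 8 lists what remains open. Proofs are in Appendix A, and Appendix B identifies the ideas taken from earlier work.

## 2 Notation and assumptions

*Notation.* We write $|X|_2$ for the Frobenius norm, $\sigma_1(X)$ for the largest singular value, $\odot$ for the entrywise product, and $[R]=\{1,\dots,R\}$. A factorization $X=uv^\top$ is *balanced* if $\|u\|_2=\|v\|_2$. As in [16, 17], $\mathrm{Dist}(u_0,v_0;X)$ is the Euclidean distance from $(u_0,v_0)$ to the nearest balanced factorization of $X$.

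*Assumptions.* The lower bounds are NP-hardness results and need no further conjecture. They start from Label Cover.

**Definition 2.1.** A Label Cover instance is a bipartite graph with a map $\pi_e:[R]\to[R]$ on each edge $e=(a,b)$. A labeling $\lambda$ of the vertices by $[R]$ satisfies $e$ if $\pi_e(\lambda(a))=\lambda(b)$.

**Theorem 2.2** ([2, 18]). *For every $s>0$ there is an $R$ for which it is NP-hard to distinguish instances in which all edges can be satisfied from instances in which every labeling satisfies less than an $s$ fraction.*

## 3 2-SAT for rectilinear hulls

Say that a point $(x,y)$ is *surrounded* by $S\subseteq\mathbb R^2$ if each of the four closed axis-parallel quadrants with corner $(x,y)$ meets $S$. Every point of $S$ is surrounded by $S$. Requiring a point to be surrounded is therefore a relaxation of requiring it to lie in $S$, and this relaxation is tractable.

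**Lemma 3.1.** *Let $D_i,E_j\subset\mathbb Q$ be sorted sets of size at most $K$, and let $S_{ij}\subseteq D_i\times E_j$, for $i\in[m]$ and $j\in[n]$. In $O(mnK^2)$ operations one can find $x_i\in D_i$ and $y_j\in E_j$ such that every $(x_i,y_j)$ is surrounded by $S_{ij}$, or decide that none exist.*

## 4 The rounding function

Fix a width $w>0$. Put $\Delta=2w/27$ and $\theta=\sqrt{\max\{0,1-\Delta\}}$, and set

$$
\kappa=\frac{8w}{15},\quad b=\frac2{27}\quad\text{if } w\le\tfrac32,
\qquad\qquad
\kappa=\sqrt{\frac{64w}{135}},\quad b=\frac{3\kappa}{32}\quad\text{if } w>\tfrac32 .
$$

Let $F_w$ be the odd function that is given for $x\ge0$ by

$$
F_w(x)=\max\{\theta x,\ \varphi(x)\},\qquad \varphi(x)=\sqrt{\kappa\max\{0,x-b\}} . \tag{2}
$$

The first lemma says that $F_w$ changes no product by much.

**Lemma 4.1.** *For all $x,y\in[-1,1]$, we have $|F_w(x)F_w(y)-xy|\le\Delta$.*

The second says that, where the relaxation loses more than $\Delta$, the change has the right direction and size.

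**Lemma 4.2.** *Let $S\subseteq[-1,1]^2$ have both coordinate projections of diameter at most $w$. Suppose $x'y'\in[\gamma,\gamma']$ for all $(x',y')\in S$. If $(x,y)$ is surrounded by $S$, then*

$$
\gamma-\Delta\le F_w(x)F_w(y)\le\gamma'+\Delta .
$$

For the extremal example, take $w=5/3$ and $S=\frac19\{(9,4),(4,9),(-6,-6)\}$. All products on $S$ equal $36/81$. The point $\frac19(4,4)$ is surrounded by $S$ and has product $16/81$. Rounding moves this product to the midpoint $26/81$, and $\Delta=10/81$.

## 5 An approximate solver for $\ell_\infty$-norm rank-one approximation

The solver guesses the position and value of the largest entry of an optimal solution. The row and column of $M$ through that position confine each factor coordinate to a short interval, as Lemma 4.2 requires.

> **Algorithm 1** $\ \ell_\infty$-norm rank-one solver
>
> 1. **Input:** $M\neq0$ and $\varepsilon\in(0,1]$. Set $\delta=1/\lceil7/\varepsilon\rceil$.
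> 2. Let $M_{kl}$ have largest modulus. Set $X^c_{ij}=M_{il}M_{kj}/M_{kl}$ and $t_0=|M-X^c|_\infty$. If $t_0=0$, return $X^c$.
> 3. Loop over all $t=t_0(1+\delta)^{-s}\ge t_0/6$ with $s=0,1,\dots$, and set $\rho=(1+2\delta)t$. Loop over all positions $(i_0,j_0)$ and all nonzero integer multiples $a$ of $\delta t$ with $|a-M_{i_0j_0}|\le\rho$. For each choice:
>    - Let $d=|a|/(\delta t)$ and $G=[-1,1]\cap\frac1d\mathbb Z$.
>    - Let $D_i=\{x\in G:|M_{ij_0}-ax|\le\rho\}$ and $E_j=\{y\in G:|M_{i_0j}-ay|\le\rho\}$.
>    - Let $S_{ij}=\{(x,y)\in D_i\times E_j:|M_{ij}-axy|\le\rho\}$.
>    - Apply Lemma 3.1. If it finds $x,y$, record the matrix $X_{ij}=aF_w(x_i)F_w(y_j)$, where $w=2\rho/|a|$.
> 4. **Output:** the best of the zero matrix and the recorded matrices.

**Theorem 5.1.** *Algorithm 1 runs in time polynomial in the bit size of $M$ and in $1/\varepsilon$. It returns a matrix $X$ of rank at most one with*

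$$
|M-X|_\infty\le\Big(\frac{31}{27}+\varepsilon\Big)\mathrm{OPT}.
$$

*Analytical complexity.* Step 3 has $O(mn/\varepsilon^2)$ choices. Each $D_i$ and $E_j$ has $O(1/\varepsilon)$ elements, which can be listed without listing $G$. The total is $O(m^2n^2/\varepsilon^4)$ arithmetic operations and square roots.

## 6 Hard instances

### 6.1 A promise problem on cycles

The three extremal points encode the following Boolean problem.

**Definition 6.1.** A *cycle instance* consists of Boolean variables, links and cycles.

- A *link* requires two distinct variables to be equal, or to be unequal. Each pair carries at most one link.
- A *cycle* is a cyclic sequence of $3$, $6$ or $8$ variables, with repetitions allowed.

An assignment that respects all links is *strong* if no cycle contains the consecutive pattern $11$ or $000$. It is *weak* if no cycle is constant.

To analyze this problem, consider functions $f:2^\Omega\to\{0,1\}$ on a finite nonempty set $\Omega$. Call $f$ *odd* if $f(\Omega\setminus S)=1-f(S)$ for all $S$. Call a cyclic sequence of $3$, $6$ or $8$ subsets *admissible* if consecutive sets are disjoint and any three consecutive sets cover $\Omega$. Say that $I\subseteq\Omega$ *fixes* $f$ if, for some $J\subseteq I$, the function $f$ is constant on $\{S:S\cap I=J\}$.

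**Lemma 6.2.** *If $f$ is odd and is constant on no admissible sequence, then some set of size at most two fixes $f$.*

**Lemma 6.3.** *It is NP-hard to distinguish cycle instances with a strong assignment from those with no weak assignment. This holds for instances containing an inequality link.*

### 6.2 The lower bound

**Theorem 6.4.** *For square matrices with entries in $\{-167,-103,27,167,207\}$, it is NP-hard to distinguish $\mathrm{OPT}\le135$ from $\mathrm{OPT}\ge155$. Hence, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm for (1) has ratio below $155/135=31/27$.*

The same gap holds when the usual SVD initialization is very accurate.

**Corollary 6.5.** *Fix $\nu\in(0,1/2)$. The gap in Theorem 6.4 is NP-hard for $n\times n$ integer matrices with $|M|_\infty\le297$, even if the following is promised whenever $\mathrm{OPT}\le135$.*

1. *$\mathrm{OPT}=135$.*
2. *Let $(u_0,v_0)$ be balanced factors of the rank-one truncated SVD of $M$. For $0\le\zeta\le1$, every rank-one $X$ with $|M-X|_\infty\le135+\zeta$ satisfies*
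$$
\mathrm{Dist}(u_0,v_0;X)\le C\,(\zeta+n^{-1/2+\nu})\,\sigma_1(X)^{1/2},
$$
*where $C$ is an absolute constant.*

*Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm has ratio below $31/27$ on matrices with these two properties, even with $O(\log n)$ bits of advice that depend arbitrarily on $M$.*

**Remark 1.** These instances meet the assumptions of [16].

- With the parameters chosen there, the rank-one minimizer $\widehat X^\star$ of the smoothed objective has error at most $(1+2\varepsilon/3)\mathrm{OPT}$. For small constant $\varepsilon$ and large $n$, property 2 puts the SVD within the required distance $\frac{\sqrt2}{10}\sigma_1(\widehat X^\star)^{1/2}$.
- The advice can encode $\sigma_1(\widehat X^\star)$ and the norm of an optimum to inverse-polynomial accuracy.

So, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm obtains the conclusion of [16, Corollary 5.2] from these quantities and this initialization condition alone. The convergence theory in [17] assumes that the *unconstrained* minimizer has low rank, or nearly so. It is applied in [16] to the rank-constrained minimizer.

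**Remark 2.** Every ratio below $31/27$ is also NP-hard for each fixed rank $r$. Use the block-diagonal matrix $M\oplus HI_{r-1}$ with a large constant $H$. In a rank-$r$ approximation with error below $155$, the second diagonal block is invertible. Its Schur complement has rank at most one and differs from the first diagonal block by $O(r/H)$ in each entry.

## 7 The weighted problem

For a nonnegative rational matrix $W$, call $|W\odot(M-uv^\top)|_\infty$ the *weighted error* of $(u,v)$. Let $\mathrm{OPT}_W$ be its infimum. Binary weights model rank-one matrix completion with bounded noise.

**Theorem 7.1.**

1. *Given $M$, $W$ and a rational $t$ such that some pair has weighted error at most $t$, one can find in polynomial time a pair with weighted error at most $3t$.*
2. *For every $\alpha\in[1,3)$, it is NP-hard to distinguish instances where some pair has weighted error at most $1$ from instances where every pair has weighted error greater than $\alpha$. This holds for binary $W$, with the entries of $M$ in a finite set depending only on $\alpha$.*

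By bisection on $t$, part 1 gives error at most $3\,\mathrm{OPT}_W+2^{-B}$ in time polynomial in the input size and $B$. Missing entries therefore raise the threshold from $31/27$ to $3$, and general weights do not raise it further.

## 8 Conclusion and future work

Unless $\mathrm P=\mathrm{NP}$, the infimum of the polynomial-time ratios for (1) is $31/27$, with or without the side information of [16]. With weights, the threshold is $3$.

We have not decided whether ratio $31/27$ is attained with $\varepsilon=0$. Our algorithms are specific to rank one, so they do not give the threshold at rank two. It would also be interesting to determine the weighted threshold as a function of $\max W_{ij}/\min W_{ij}$.

## A Proofs of lemmata and theorems

### A.1 Proof of Lemma 3.1

If some $S_{ij}$ is empty, there is no solution. Otherwise, introduce a Boolean variable for each statement "$x_i\ge a$", $a\in D_i$. Require the first to be true and each later one to imply its predecessor. The satisfying assignments correspond to the elements of $D_i$. The statement "$x_i\le a$" is the negation of the next variable, or is always true. Encode the $y_j$ in the same way.

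For every quadrant that has its corner in $D_i\times E_j$ and misses $S_{ij}$, forbid $(x_i,y_j)$ from lying in it. This is a clause with at most two literals.

A point that is not surrounded violates a clause at its own corner. Conversely, if a point lies in a quadrant missing $S_{ij}$, then its own quadrant of the same orientation also misses $S_{ij}$. So the formula expresses exactly the required condition.

The empty quadrants are found by prefix counts in $O(K^2)$ operations per entry, and 2-SAT is solvable in linear time [3]. ∎

### A.2 Proof of Lemma 4.1

We first check that

$$
\kappa^2/4\le\kappa b+\Delta,\qquad \theta^2\kappa\le4(b+\Delta). \tag{3}
$$

Let $w\le3/2$. Then $\kappa^2/4\le 8w/75\le46w/405=\kappa b+\Delta$. Also

$$
\theta^2\kappa-4\Delta=\tfrac{16}{405}\,w(6-w)\le\tfrac4{15}<\tfrac8{27}=4b .
$$

Let $w>3/2$. Then $\Delta=5\kappa^2/32$ and $\kappa b=3\kappa^2/32$, so the first inequality is an equality. The second is trivial if $\theta=0$. Otherwise it is equivalent to $\kappa+\kappa^2/4\ge1$, which holds because $\kappa^2>32/45>(5/6)^2$.

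By oddness, assume $x,y\in[0,1]$. The lower bound follows from $F_w(x)F_w(y)\ge\theta^2xy\ge xy-\Delta$.

For the upper bound we treat each product arising from (2). Clearly $\theta^2xy\le xy$. For $x>b$, (3) and the AM–GM inequality give

$$
\theta^2\varphi(x)^2\le4(b+\Delta)(x-b)\le(x+\Delta)^2 .
$$

Hence $\varphi(x)\,\theta y\le xy+\Delta$ for all $x,y\in[0,1]$, and symmetrically. Finally, $\varphi(x)\varphi(y)$ vanishes unless $x,y>b$. In that case, with $z=\sqrt{xy}$,

$$
\varphi(x)\varphi(y)\le\kappa(z-b)\le z^2+\kappa^2/4-\kappa b\le xy+\Delta. \qquad ∎
$$

### A.3 Proof of Lemma 4.2

A surrounded point lies in $[-1,1]^2$. Negating one coordinate throughout negates the interval of products, so we may assume $x,y\ge0$.

The upper right quadrant contains a point of $S$, whence $xy\le\gamma'$. Lemma 4.1 gives the upper bound. It also gives the lower bound if $\gamma\le xy$. The lower bound is trivial if $\gamma\le\Delta$. Assume from now on that $\gamma>\max\{xy,\Delta\}$.

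**The other three quadrants.** A point of $S$ in the lower left quadrant has product at least $\gamma>xy$, so both of its coordinates are negative. Write it as $(-g_1,-g_2)$, with $g_1g_2\ge\gamma$. A point in the lower right quadrant has a first coordinate $h_1\in(0,1]$ with $h_1y\ge\gamma$. A point in the upper left quadrant has a second coordinate $h_2\in(0,1]$ with $xh_2\ge\gamma$. In particular, $x,y\ge\gamma$.

Put $c=\gamma/w$ and $g=\sqrt\gamma$. The diameter bound gives $h_k+g_k\le w$ for $k=1,2$, so

$$
x-c\ge x(1-h_2/w)\ge xg_2/w,\qquad y-c\ge yg_1/w .
$$

For $t\le\min\{x,y\}$ let $\Gamma(t)=\sqrt{(x-t)(y-t)}$. We have just shown that $\Gamma(c)\ge\Gamma(0)g/w$. By Cauchy–Schwarz, $\Gamma(t)+t$ is nonincreasing. Therefore

$$
\Gamma(0)\ \ge\ \Gamma(c)+c\ \ge\ (\Gamma(0)g+\gamma)/w .
$$

This forces $g<w$ and $\Gamma(0)\ge\gamma/(w-g)$. Substituting into the right side yields

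$$
\Gamma(c)+c\ge\gamma/(w-g). \tag{4}
$$

**Reduction to one inequality.** Let $h=\min\{1,w-g\}$. We claim that

$$
\varphi(x)\varphi(y)\ge\kappa(\gamma/h-b). \tag{5}
$$

If $h=1$, this follows from $x,y\ge\gamma$. Suppose $h=w-g<1$. Then $b\le c$:

- for $w\le3/2$, we have $c>\Delta/w=b$;
- for $w>3/2$, we have $g>w-1>w/3$ and $\kappa<w$, so $c>w/9>3\kappa/32=b$.

Thus $\varphi(x)\varphi(y)=\kappa\Gamma(b)\ge\kappa(\Gamma(c)+c-b)$, and (4) gives (5).

By (5), it remains to prove

$$
g^2(1-\kappa/h)\le\Delta-\kappa b\qquad\text{whenever } 0<h\le1,\ g+h\le w. \tag{6}
$$

The right side is $14w/405$ for $w\le3/2$ and $\kappa^2/16$ for $w>3/2$. It is positive, so we may assume $h>\kappa$.

**The case $w\le3/2$.** Put $s=h/w\le1$. The identity

$$
s-3(1-s)^2(15s-8)=(3s-2)^2(6-5s)
$$

shows that the left side of (6) is at most

$$
w^2(1-s)^2\,\frac{15s-8}{15s}\le\frac{w^2}{45}\le\frac w{30}\le\frac{14w}{405}.
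$$

**The case $w>3/2$.** Put $s=8h/\kappa>8$. From $h(h+g)\le w=135\kappa^2/64$ we get $s^2\le135$ and $8g/\kappa\le(135-s^2)/s$. We use the identity

$$
4s^3-(135-s^2)^2(s-8)=(s-9)^2(1800+175s-10s^2-s^3).
$$

Its last factor is at least $450+40s>0$. So the left side of (6) is at most

$$
\frac{\kappa^2}{64}\cdot\frac{(135-s^2)^2(s-8)}{s^3}\le\frac{\kappa^2}{16}. \qquad ∎
$$

### A.4 Proof of Theorem 5.1

Let $X^\star$ be optimal. Its $2\times2$ minors vanish, so each $2\times2$ minor of $M$ has modulus at most

$$
4|M|_\infty\mathrm{OPT}+2\,\mathrm{OPT}^2\le6|M|_\infty\mathrm{OPT}.
$$

Each nonzero entry of $M-X^c$ is, up to sign, such a minor divided by $M_{kl}$. Hence $\mathrm{OPT}\le t_0\le6\,\mathrm{OPT}$. We may assume $t_0>0$ and $X^\star\ne0$. Then some $t$ in step 3 lies in $[\mathrm{OPT},(1+\delta)\mathrm{OPT}]$. Fix it.

Let $a^\star=X^\star_{i_0j_0}$ have largest modulus. Then $X^\star=a^\star x^\star y^{\star\top}$, where all coordinates lie in $[-1,1]$ and $x^\star_{i_0}=y^\star_{j_0}=1$. Round $a^\star$ away from zero to a multiple $a$ of $\delta t$. This choice occurs in step 3.

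Round $x^\star,y^\star$ coordinatewise to nearest points of $G$, obtaining $\tilde x,\tilde y$. Then

$$
|a\tilde x_i\tilde y_j-X^\star_{ij}|\le\delta t+|a|/d=2\delta t,
$$

so $|M_{ij}-a\tilde x_i\tilde y_j|\le\rho$. Since $\tilde x_{i_0}=\tilde y_{j_0}=1$, we have $(\tilde x_i,\tilde y_j)\in S_{ij}$ for all $i,j$. Lemma 3.1 therefore finds a solution $x,y$.

Each $D_i$ and $E_j$ has diameter at most $w=2\rho/|a|$. On $S_{ij}$, all products lie within $\rho/|a|$ of $M_{ij}/a$. By Lemma 4.2,

$$
|M_{ij}-aF_w(x_i)F_w(y_j)|\le\rho+|a|\frac{2w}{27}=\frac{31}{27}\rho\le\Big(\frac{31}{27}+6\delta\Big)\mathrm{OPT}.
$$

All numbers other than the square roots are rationals of polynomial bit size. Evaluating the factors $F_w(x_i)$ and $F_w(y_j)$ to polynomially many bits adds an error of at most $\delta t_0/6\le\delta\,\mathrm{OPT}$. As $7\delta\le\varepsilon$, the theorem follows. ∎

### A.5 Proof of Lemma 6.2

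The hypotheses give two rules.

**(a)** *If $A,B$ are disjoint and $f(A)=f(B)=c$, then $f(A\cup B)=c$.* Indeed, the triple $(A,B,\Omega\setminus(A\cup B))$ is admissible, and $f$ is odd.

**(b)** *Let $T_1,\dots,T_k$ be a cyclic sequence with $k\in\{3,4\}$ and $T_{l-1}\cap T_{l+1}\subseteq T_l$. It is impossible that $f(T_l)=1$ and $f(T_l\cup T_{l+1})=0$ for all $l$.* Otherwise, inserting $\Omega\setminus(T_l\cup T_{l+1})$ between $T_l$ and $T_{l+1}$ gives an admissible sequence on which $f=1$.

**The first coordinate.** Let $P=\{i:f(\{i\})=1\}$ and $N=\Omega\setminus P$. By (a), adding an element of $P$ to a set never decreases $f$, and adding an element of $N$ never increases it.

If $P$ or $N$ is empty, then $f$ is constant on nonempty sets. Oddness forces $|\Omega|=1$, and $\Omega$ fixes $f$. So assume both are nonempty.

The sets $N_i=\{j\in N:f(\{i,j\})=1\}$, $i\in P$, are nested. Otherwise take $j\in N_i\setminus N_{i'}$ and $j'\in N_{i'}\setminus N_i$. Rule (a) would then give $\{i,i',j,j'\}$ both values.

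Thus either some $N_i$ equals $N$, or some $j\in N$ belongs to no $N_i$. Replacing $f$ by $1-f$ preserves the hypotheses and turns the second case into the first. So fix $i\in P$ with $f(\{i,j\})=1$ for all $j\in N$.

**The second coordinate.** Suppose $f(\{i\}\cup(N\setminus\{j\}))=1$ for some $j\in N$. By monotonicity, $f(S)=1$ whenever $i\in S$ and $j\notin S$. Then $\{i,j\}$ fixes $f$.

It remains to rule out the case that no such $j$ exists. For pairwise disjoint sets $Z,B_1,\dots,B_k\subseteq N$ with $k\ge1$, define

$$
T(A)=\{i\}\cup Z\cup\bigcup_{a\in A}B_a,\qquad h(A)=f(T(A))\qquad(A\subseteq[k]).
$$

The function $h$ is nonincreasing. Call the family *bad* if $h=1$ on all singletons and $h=0$ on their complements. By assumption, $Z=\emptyset$ together with the singletons of $N$ is bad. Take a bad family with $k$ minimal.

Monotonicity excludes $k\le2$. Rule (b), applied to $T_l=T(\{l\})$, excludes $k=3$.

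For $k\ge4$, call a pair $A\subseteq[k]$ *red* if $h(A)=0$, and *blue* if $h([k]\setminus A)=1$. Minimality has three consequences.

- Every pair has a color. Otherwise, merging its two blocks gives a smaller bad family.
- Some pair is red. Otherwise, moving $B_k$ into $Z$ gives a smaller bad family.
- Some pair is blue. Otherwise, discarding $B_k$ gives a smaller bad family.

By monotonicity, a red pair is never disjoint from a blue pair. So two disjoint pairs have the same color and no other. For $k\ge5$ the disjointness graph on pairs is connected, which contradicts the presence of both colors.

For $k=4$, each of the three perfect matchings of $[4]$ has one color, so two of them share a color. Relabel so that their union is the cycle $12,23,34,41$. If the color is red, the sets $T_l=T(\{l\})$ violate (b). If it is blue, then $h=1$ on these four pairs, and the sets $T_l=T(\{l,l+1\})$ violate (b). ∎

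### A.6 Proof of Lemma 6.3

Take Label Cover with $s=1/8$, and let $\Omega=[R]^2$. For each ordered pair $(p,q)$ of vertices, create a table of variables $f_{pq}(S)$, $S\subseteq\Omega$.

Within each table, add the links $f_{pq}(S)\ne f_{pq}(\Omega\setminus S)$, and make every admissible sequence a cycle. For each edge $e=(a,b)$, vertex $q$ and set $S$, add the links

$$
f_{bq}(S)=f_{aq}\big((\pi_e\times\mathrm{id})^{-1}S\big),\qquad
f_{qb}(S)=f_{qa}\big((\mathrm{id}\times\pi_e)^{-1}S\big).
$$

The instance has polynomial size because $R$ is constant.

If $\lambda$ satisfies all edges, set $f_{pq}(S)=1$ exactly when $(\lambda(p),\lambda(q))\in S$. This assignment is strong.

Conversely, suppose there is a weak assignment. By Lemma 6.2, each $f_{pq}$ is fixed by a set $I_{pq}$ of size at most two. This set is nonempty because $f_{pq}$ is odd. We use two observations.

- Any two sets that fix an odd function intersect. Replacing $J$ by $I\setminus J$ flips the fixed value, so two disjoint sets could force opposite values simultaneously.
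- If $I$ fixes $f$ and $\psi:\Omega\to\Omega$ is injective on $I$, then $\psi(I)$ fixes $S\mapsto f(\psi^{-1}S)$.

At least one of the two coordinate projections of $\Omega$ is injective on each $I_{pq}$. Draw independent uniform edges $(a,b)$ and $(a',b')$. One of the projections is injective on $I_{aa'}$ with probability at least $1/2$. By the symmetry of the construction, assume it is the second. Fix a value $q$ of $a'$ for which this holds for at least half of the edges $e=(a,b)$.

For each such edge, $\pi_e\times\mathrm{id}$ is injective on $I_{aq}$. By the two observations, the image of $I_{aq}$ meets $I_{bq}$.

Label each vertex $p$ independently by the first coordinate of a uniform element of $I_{pq}$. Each of these edges is satisfied with probability at least $1/4$. Hence some labeling satisfies at least $1/8$ of all edges. ∎

### A.7 Proof of Theorem 6.4

Start from an instance of Lemma 6.3. Create one index for each variable and one for each position in each cycle. Keep the original links, and join each position to its variable by an equality link. Write $k^+$ for the successor of a position $k$ in its cycle.

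The first two columns of the following table define $M$. The cases do not overlap, since no link joins two positions.

| Entry $(k,l)$ | $M_{kl}$ | Values of $X_{kl}$ constructed below | Consequence of error $<155$ |
|---|---|---|---|
| $l=k$ | $207$ | $72$ | $X_{kl}>52$ |
| $l=k^+$ | $-103$ | $32$, or in $[-108,-48]$ | $X_{kl}<52$ |
| equality link | $167$ | in $[32,162]$ | $X_{kl}>0$ |
| inequality link | $-167$ | in $[-108,-48]$ | $X_{kl}<0$ |
| all others | $27$ | in $[-108,162]$ | not needed |

**Completeness.** Given a strong assignment, give each position the value of its variable. Set $X=2uv^\top$, where

$$
(u_k,v_k)=\begin{cases}(-6,-6)&\text{if $k$ has value }1,\\ (4,9)&\text{if $k$ is a position and both $k$ and $k^+$ have value }0,\\ (9,4)&\text{otherwise.}\end{cases}
$$

Diagonal entries equal $72$. Indices with equal values give entries in $[32,162]$, and indices with different values give entries in $[-108,-48]$.

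Consecutive positions never both have value $1$. If both have value $0$, the next position has value $1$. Then $u_k=v_{k^+}=4$ and $X_{kk^+}=32$. This proves the third column, and hence $|M-X|_\infty\le135$.

**Soundness.** Suppose $X=uv^\top$ has error below $155$, so that the last column applies. Since $X_{kk}>0$, the numbers $u_k$ and $v_k$ have a common nonzero sign. Give $k$ the value $1$ if this sign is negative, and $0$ otherwise. All links are respected.

If a cycle of length $L$ were constant, its entries $X_{kk^+}$ would all be positive. Taking products over its positions would give

$$
52^L>\prod_kX_{kk^+}=\prod_kX_{kk}>52^L .
$$

So the assignment is weak. Lemma 6.3 completes the proof. ∎

### A.8 Proof of Corollary 6.5

Let the matrix of Section A.7 have order $K$. Add $P=K^{\lceil1/(2\nu)\rceil}\ge K$ new indices, so that $n=K+P$. For distinct new indices $p,q$ and an old index $k$, set

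$$
M_{pp}=297,\qquad M_{pq}=162,\qquad M_{pk}=M_{kp}=27 .
$$

The solution built from a strong assignment extends with $(u_p,v_p)=(9,9)$ and still has error at most $135$. If there is no weak assignment, the old submatrix still forces $\mathrm{OPT}\ge155$.

**Property 1.** Let $X$ have rank at most one and error at most $135+\zeta$, where $\zeta\le1$ may be negative. All entries of its new block are positive, so the new indices have a common sign. Because there is an inequality link, some old index $k$ has the opposite sign. Hence $X_{pk},X_{kq}\in[-108-\zeta,0)$ and $X_{kk}\ge72-\zeta$. For all new $p,q$, including $p=q$,

$$
X_{pq}=\frac{X_{pk}X_{kq}}{X_{kk}}\le\frac{(108+\zeta)^2}{72-\zeta},\qquad X_{pp}\ge162-\zeta. \tag{7}
$$

These inequalities are incompatible for $\zeta<0$, which proves property 1.

**Property 2.** Let $0\le\zeta\le1$. From (7) and $X_{pq}X_{qp}=X_{pp}X_{qq}$, we get $X_{pq}=162+O(\zeta)$ and $X_{pq}\ge150$. So the off-diagonal entries in the new block of $M-X$ are $O(\zeta)$. The other $O(KP)$ entries are bounded, and $\sigma_1(X)=|X|_2\ge150P$.

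Let $X_0=u_0v_0^\top$. Since the truncated SVD is optimal in Frobenius norm,

$$
|X-X_0|_2\le2|M-X|_2=O\big(\zeta+\sqrt{K/P}\big)\,\sigma_1(X). \tag{8}
$$

Write $X=\sigma xy^\top$ and $X_0=\sigma_0x_0y_0^\top$ with unit vectors. Choose the common sign of $x,y$ so that $c=(x^\top x_0+y^\top y_0)/2\ge0$. Then

$$
\mathrm{Dist}(u_0,v_0;X)^2=2\big(\sigma+\sigma_0-2c\sqrt{\sigma\sigma_0}\big)
\le\frac{2\big((\sigma+\sigma_0)^2-4c^2\sigma\sigma_0\big)}{\sigma}
\le\frac{4|X-X_0|_2^2}{\sigma}.
$$

The last step uses $(x^\top x_0)(y^\top y_0)\le c^2$. Together with (8) and $\sqrt{K/P}\le2n^{-1/2+\nu}$, this proves property 2.

**Advice.** Suppose an algorithm with advice has ratio below $31/27$ on the promised matrices. Run it, within its polynomial time bound, on all of the polynomially many advice strings. Accept if some output has rank at most one and error below $155$. This decides the gap problem in polynomial time. ∎

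### A.9 Proof of Theorem 7.1

**Part 1.** Ignore the entries of weight zero, and put $\delta_{ij}=t/W_{ij}$ on the others. Call an entry *forced* if $|M_{ij}|>\delta_{ij}$. Set to zero all rows and columns without a forced entry. Their weighted error is at most $t$.

On the remaining rows and columns, the promised solution $(u,v)$ has no zero coordinate. Its products have the signs of $M$ on the forced entries. Propagation along those entries therefore finds signs $s_i,s'_j$ with $s_is'_j=\operatorname{sign}M_{ij}$ on each of them. Next solve the linear system

$$
p_i\ge1,\qquad q_j\ge0,\qquad(|M_{ij}|-\delta_{ij})p_i\le q_j\le(|M_{ij}|+\delta_{ij})p_i .
$$

It is feasible, with $p_i=C/|u_i|$ and $q_j=C|v_j|$ for large $C$. Output $X_{ij}=s_is'_jq_j/p_i$. The error is at most $\delta_{ij}$ on a forced entry and at most $2|M_{ij}|+\delta_{ij}\le3\delta_{ij}$ on any other.

**Part 2: a Boolean problem.** Fix $L\ge2$. A *list instance* has Boolean variables, links, and lists that each consist of $L$ pairs of variables. An assignment respecting the links is *strong* if each list has at most one unequal pair. It is *weak* if each list has at least one equal pair. We claim that it is NP-hard to distinguish instances with a strong assignment from those with no weak one.

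Take Label Cover with $s=1/L$. Create variables $f_p(S)$ for each vertex $p$ and each $S\subseteq[R]$. Add links that make each $f_p$ odd, and the links $f_b(S)=f_a(\pi_e^{-1}S)$ for each edge $e=(a,b)$. For each $p$, all distinct $i_1,\dots,i_L\in[R]$, and all sets $S_1,\dots,S_L$, add the list of pairs

$$
\big(f_p(S_l),\ f_p(S_l\triangle\{i_l\})\big),\qquad l\in[L].
$$

A satisfying labeling $\lambda$ gives a strong assignment, with $f_p(S)=1$ exactly when $\lambda(p)\in S$.

In a weak assignment, each $f_p$ depends on at least one and fewer than $L$ coordinates. Each coordinate on which $f_b$ depends is the image under $\pi_e$ of one on which $f_a$ depends. Label every vertex independently by a uniform coordinate on which its table depends. Each edge is then satisfied with probability at least $1/L$. This proves the claim.

**Constants.** Since $1\le\alpha<3$, there are rationals $\mu\in(0,1)$ and $\beta_0,\beta_1,\beta_2$ with

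$$
0<\alpha-\mu<\beta_0<\beta_1<\beta_2<1+\mu .
$$

Choose integers $L,Q,H$ so large that $L\ge2$, $Q\geq 1$, $\min\{H,H^2/\beta_1\}>\alpha$, and

$$
(1+\mu)^{L-1}(1-\mu)\ge\beta_2^L,\qquad \beta_2^Q\ge\beta_1^{Q+1}, \tag{9}
$$

$$
\alpha(\alpha-\mu)^Q<\beta_0^{Q+1},\qquad \frac{(H-\alpha)^2}{H^2/\beta_1+\alpha}\ge\beta_0 . \tag{10}
$$

**The matrix.** For each pair in each list, make a directed path of $Q+1$ new nodes that alternately represent the two variables of the pair. Call its $Q$ arcs *test arcs*. Join the $L$ paths of each list into a directed cycle by $L$ *neutral arcs*.

Give each variable one further node, joined by equality links to all nodes that represent it. Put the original links on these further nodes.

Every node $k$ has a row and a column. The following entries have weight one, and all others have weight zero.

- An arc $k\to l$ has $M_{kl}=\mu$ if it is a test arc, and $M_{kl}=0$ if it is neutral.
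- Each node $k$ gets a fresh row and column $k'$, with $M_{kk'}=M_{k'k}=H$ and $M_{k'k'}=H^2/\beta_1$.
- Each link between nodes $k,l$ gets rows $r_0=k,r_1,\dots,r_D$ and columns $c_0,\dots,c_{D-1},c_D=l$. All are fresh except $r_0$ and $c_D$. The entries $(r_i,c_i)$ and $(r_i,c_{i-1})$ equal $3$, except that $M_{r_0c_0}=-3$ for an inequality link. The constant $D\ge1$ is chosen below.

If $X=uv^\top$ is nonzero on the entries of a link, then

$$
X_{kl}=\prod_{i=0}^DX_{r_ic_i}\Big/\prod_{i=1}^DX_{r_ic_{i-1}} . \tag{11}
$$

**Completeness.** Write a strong assignment as signs $s_k$ on the nodes. We take $u_k=s_kz_k$ and $v_k=s_k\beta_1/z_k$ for suitable $z_k>0$. Since $u_kv_k=\beta_1$, the three entries involving $k'$ can be fitted exactly.

An arc has error at most $1$ if $|X_{kl}|=\beta_1z_k/z_l$ is at most its *capacity*. The capacity is $1+\mu$ for a test arc with equal signs, $1-\mu$ for a test arc with unequal signs, and $1$ for a neutral arc.

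Each list has at most one unequal pair. By (9), the product of the capacities around a cycle is therefore at least $\beta_2^{LQ}\ge\beta_1^{L(Q+1)}$. Scale them down by a common factor so that their product is exactly $\beta_1^{L(Q+1)}$. We can then choose the $z_k$ so that $\beta_1z_k/z_l$ equals the scaled capacity on every arc, with $z_k=1$ at one node of the cycle. Take $z_k=1$ at nodes outside the cycles.

All the $z_k$ lie between positive constants that depend only on $\alpha$. So for a large constant $D$, every link has $|u_kv_l|\in[2^{1-D},2^{2+D}]$. This interval is exactly the range of the modulus of the right side of (11) when its entries have moduli in $[2,4]$. Choose such entries, with the signs of $M$, so that (11) holds. They determine the fresh coordinates successively. The weighted error is now at most $1$.

**Soundness.** Suppose $X=uv^\top$ has weighted error at most $\alpha$. By (10),

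$$
X_{kk}=X_{kk'}X_{k'k}/X_{k'k'}\ge\beta_0>0 .
$$

So each node has a sign, shared by $u_k$ and $v_k$. Since $\alpha<3$, the entries of each link have the signs of $M$. By (11), the signs of the nodes respect all links.

If every pair in some list were unequal, all test entries of its cycle would be negative, with modulus at most $\alpha-\mu$. Its neutral entries have modulus at most $\alpha$. Taking products around the cycle gives

$$
\beta_0^{L(Q+1)}\le\prod_kX_{kk}=\prod_{k\to l}|X_{kl}|\le\big(\alpha(\alpha-\mu)^Q\big)^L,
$$

which contradicts (10). Hence the signs form a weak assignment. ∎

## B Connections with earlier work

The separation of signs from magnitudes comes from Gillis and Shitov [12]. Their Lemmas 1 and 2 contain the sign propagation and the linear system used in part 1 of Theorem 7.1. Their hardness proof also uses a positive diagonal to define signs and directed cycles to obstruct them. The entries in Section A.7, and the promise problem needed for the exact constant, are specific to the present reduction. The matrix $X^c$ in Algorithm 1 is the rank-one skeleton approximation of [13]. For the weighted Frobenius objective, rank-one NP-hardness with an inverse-polynomial gap is due to Gillis and Glineur [11].

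Lemma 3.1 is an instance of the classical tractability of constraints closed under the median; see [14]. The new steps in the algorithm are its application to (1) and the rounding in Section 4.

Cycles of length three alone would give the promise problem 1-in-3 versus Not-All-Equal, which is solvable in polynomial time [8]. The longer cycles are therefore essential in Definition 6.1.

The closest precedent for Lemma 6.2 is [7, Theorem 3.8]. There, Banakh and Kozik obtain fixing pairs for a different set of relations, associated with a family of functions identified by Stankiewicz. The passage from small fixing assignments to hardness appears in [5, 7] and rests on Khot's smooth Label Cover [15]. Section A.6 writes out the special case that we need. The reduction to list instances in Section A.9 follows the bounded-dependence argument of Austrin, Guruswami and Håstad [4].
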